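# Graphic and Count Submodular Function Minimization: A Randomized Near-Linear Reduction to Flows on the Graph

Claude

*Autonomous unpublished manuscript*

**Summary.** Preissmann and Sebő minimize the sum of the rank function of a graph and a linear function with $n-1$ minimum cut computations. We treat the same problem for every $(k,\ell)$-count matroid, with $k$ and $\ell$ fixed and $0\le \ell<2k$. These include the graphic matroid and the generic rigidity matroid of the plane. Our algorithm is randomized, always correct, and accepts real weights. It solves maximum flow problems whose expected total size is near-linear in the number $m$ of edges. Apart from its source and sink, each network is a subgraph of the input graph or of its subdivision. The expected running time is $m^{1+o(1)}$ if the weights have a polynomially bounded common denominator. For planar graphs with arbitrary real weights, the expected number of arithmetic operations is near-linear. We apply these results to the Potts model and to rigidity.

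## 1 Introduction

Our terminology for matroids and polymatroids is that of Schrijver (2003). Let $G=(V,E)$ be a graph without loops or isolated vertices, with $n$ vertices and $m\ge2$ edges. The set of edges induced by $U\subseteq V$ is denoted by $E(U)$.

Fix integers $k\ge1$ and $0\le\ell<2k$. A set $I\subseteq E$ is independent in the *$(k,\ell)$-count matroid* if $|I\cap E(U)|\le k|U|-\ell$ whenever $|U|\ge2$. Let $r$ be the rank function of this matroid. Hidden constants may depend on $k$ and $\ell$, and $\tilde O$ hides powers of $\log m$.

COUNT SUBMODULAR FUNCTION MINIMIZATION (CSM)
Input: a graph $G=(V,E)$ and $w:E\to\mathbb R$.
Output: a set $F\subseteq E$ minimizing $r(F)-w(F)$.

For $k=\ell=1$ this is graphic submodular function minimization, also known as Optimal Cooperation or Optimal Attack. The main theorem of Preissmann and Sebő (2009) solves that case by inserting the vertices one at a time, with one minimum cut for each.

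The number of flow computations in the graphic case has recently fallen sharply. Building on Fleischmann et al. (2026a), Chandrasekaran and Sagar (2026) gave a randomized algorithm using $O(\log n)$ maximum flows. Its expected time is $m^{1+o(1)}$ for polynomially bounded integer data. Their networks have $O(m\log^2n)$ arcs and encode the paths of an auxiliary tree, so they need not inherit properties of $G$ such as planarity. Fleischmann et al. (2026b) use related networks to pack trees and arborescences.

Less is known for $k<\ell<2k$, where maximal tight vertex sets may overlap and optimal solutions are no longer partitions. Deák and Madarasi (2026) have accelerated the test of whether all of $E$ is independent. For CSM in this range, and even for computing $r(E)$, we know of no earlier bound that is subquadratic on general graphs with $O(n)$ edges.

The main earlier methods can be listed as follows.

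1. For arbitrary matroids, the membership algorithm of Cunningham (1984).
2. For count matroids, the polymatroid greedy algorithm, with one flow per edge (Cunningham 1985 in the graphic case).
3. For the rank of a count matroid, augmenting path methods and pebble games, in time $O(n^2)$ on simple graphs (Gabow and Westermann 1992; Jacobs and Hendrickson 1997; Lee and Streinu 2008).
4. For graphic matroids, one flow per vertex (Barahona 1992; Baïou et al. 2000; Preissmann and Sebő 2009).
5. For graphic matroids, $O(\log n)$ flows on auxiliary networks (Chandrasekaran and Sagar 2026).

Call a network *drawn on $G$* if deleting its source and sink leaves a subgraph of $G$, or of the graph obtained by subdividing each edge of $G$ once. Directions and parallel arcs are ignored in this definition. The *size* of a graph or network is its number of vertices plus its number of edges or arcs. Arithmetic operations and comparisons on real numbers have unit cost.

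**Theorem 1.1.** *For fixed $k$ and $0\le\ell<2k$, CSM with real weights is solved by a randomized algorithm that always returns an optimal set. It computes maximum flows in networks drawn on $G$ of expected total size $\tilde O(m)$, and performs an expected number $\tilde O(m)$ of other operations.*

**Corollary 1.2.** *For fixed $k$ and $0\le\ell<2k$, CSM can be solved with an expected number of operations that is*

(a) *$m^{1+o(1)}$, if all weights are multiples of $1/Q$ for a given integer $Q\le m^{O(1)}$;*

(b) *$\tilde O(nm)$, for arbitrary real weights;*

(c) *$\tilde O(m)$, for arbitrary real weights, if $G$ is planar.*

Part (a) extends the almost-linear bound from graphic matroids to all count matroids. In the graphic case it is not faster than method 5. There the gain is in (b) and (c), which do not depend on the weights. With the same flow algorithms, method 4 needs $\tilde O(n^2m)$ and $\tilde O(nm)$ operations respectively.

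Section 2 contains the proofs and Sect. 3 the applications.

## 2 Solution

We first show how to extend a solved part of the graph by a vertex, or by another solved part. We then find a small set of vertices whose removal allows a balanced division into parts. The third subsection assembles the algorithm, and the fourth discusses where its ideas come from.

We may assume $0\le w\le1$. Edges of negative weight can be deleted. Weights above $1$ can be lowered to $1$ and their edges added to the answer, because adding an edge raises $r$ by at most $1$.

From now on loops are allowed when $\ell\le k$, since they occur in subproblems. The numbers $n$, $m$ and
$$L:=\lfloor\log_2(n+m)\rfloor+1$$
always refer to the original input. For $y\in\mathbb R_+^E$, write $y(U,W)$ for the weight of the edges between disjoint vertex sets $U$ and $W$. Put
$$h_y(U):=k|U|-y(E(U)),\qquad P:=\{y\ge0:\ h_y(U)\ge\ell\text{ whenever }E(U)\ne\emptyset\}.$$
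We use two facts due to Edmonds (1970): the function $f(F):=\max\{y(F):y\in P\}$ is submodular, and $r(F)=\max\{y(F):y\in P,\ y\le1\}$.

Restrictions of vectors are extended by zeros. A vertex set $S$ is *sparse* for $y$ if $y|_{E(S)}\in P$. For $\ell\le k$ this says that $h_y\ge\ell$ on all nonempty subsets of $S$. For $\ell>k$ it says that $h_y\ge\ell$ on all subsets with at least two vertices. A sparse set remains sparse when $y$ decreases.

### 2.1 Extension of a Sparse Set

A *solution* for a vector $w\ge0$ is a pair $(x,F)$ such that
$$x\in P,\qquad x\le w,\qquad x=w\text{ outside }F,\qquad x(F)=f(F).$$

**Lemma 2.1.** *Let $(x,F)$ be a solution for $w$.*

(a) *If $w\le1$, then $F$ minimizes $r-w$, and the minimum is $x(E)-w(E)$.*

(b) *Each edge of $F$ is induced by a set $X$ with $h_w(X)\le\ell$.*

(c) *If $0\le y\le w$ and $y|_F\in P$, then $y\in P$.*

*Proof.* For (a), every $Y\subseteq E$ satisfies
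$$r(Y)-w(Y)\ge x(Y)-w(Y)\ge x(E)-w(E)=f(F)-w(F)\ge r(F)-w(F).$$
For (b), no coordinate $x_e$ with $e\in F$ can be increased within $P$. Hence $e\in E(X)$ for some $X$ with $h_x(X)=\ell$, and $h_w\le h_x$. For (c), every $Y\subseteq E$ satisfies
$$y(Y)\le f(Y\cap F)+x(Y\cup F)-x(F)\le f(Y\cap F)+f(Y\cup F)-f(F)\le f(Y).\qquad\square$$

A *trim on $D\subseteq E$* replaces $y$ by a vector $y'\le y$ that equals $y$ outside $D$ and satisfies $y'|_D\in P$ and $y'(D)=f(D)$.

**Lemma 2.2.** *If successive trims on $D_1,\dots,D_p$ turn $w$ into $x\in P$, then $(x,D_1\cup\dots\cup D_p)$ is a solution for $w$.*

*Proof.* Say that $y$ *spans* $F$ if $f(Y\cup F)\le f(Y)+y(F\setminus Y)$ for all $Y\subseteq E$. The result $y'$ of a trim on $D$ spans $D$, since
$$f(Y\cup D)-f(Y)\le f(D)-f(Y\cap D)\le y'(D\setminus Y).$$
If $y$ spanned $F$ before the trim, then
$$f(Y\cup D\cup F)\le f(Y\cup D)+y(F\setminus(Y\cup D))\le f(Y)+y'((D\cup F)\setminus Y),$$
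so $y'$ spans $D\cup F$. By induction $x$ spans $F:=\bigcup D_i$. Taking $Y=\emptyset$ gives $f(F)\le x(F)$, and equality holds as $x\in P$. The other conditions are immediate. □

Our aim is therefore to make $V$ sparse by trims. The next lemma is a classical network construction (see Picard and Queyranne 1982). Given $\kappa:S\to\mathbb R_+$, a vector $y$ on $E(S)$ *fits* $\kappa$ if $y(E(U))\le\kappa(U)$ for all $U\subseteq S$.

**Lemma 2.3.** *Let $0\le y^0\le y$ be vectors on $E(S)$, where $y^0$ fits $\kappa$. Two maximum flows in networks drawn on $G[S]$ give:*

- *a vector $y'$ with $y^0\le y'\le y$, and a division of each $y'_e$ between the ends of $e$ in which each vertex $v$ receives at most $\kappa(v)$, so that $y'$ fits $\kappa$;*
- *a set $X\subseteq S$ minimizing $\kappa(X)-y(E(X))$, such that $y'=y$ outside $E(X)$ and $y'(E(X))=\kappa(X)$.*

*If $y$ fits $\kappa$, then $y'=y$.*

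*Proof.* Join the source to a node $e$ with capacity $y_e$, the node $e$ to its ends with infinite capacity, and each vertex $v$ to the sink with capacity $\kappa(v)$. The cheapest cut whose source side meets $S$ in $U$ has capacity $\kappa(U)+y(E(S)\setminus E(U))$. Thus all source arcs can be saturated exactly when their capacities fit $\kappa$.

First saturate them with capacities $y^0$. Then raise the capacities to $y$ and augment to a maximum flow, using no residual arc that enters the source. The source arcs carry $y'$, and a minimum cut gives $X$. The two equalities follow because the flow saturates this cut and has the same value. □

We take $y^0=0$ unless stated otherwise. For $\ell=0$, the lemma with $\kappa\equiv k$ and $y=w$ already gives a solution $(y',E(X))$. **We assume $\ell\ge1$ from now on.**

When $\ell>k$ we need subproblems of the following kind. For disjoint $R,Z\subseteq V$, let $G(R,Z)$ be $G[R]$ together with a loop at $v$ for each edge joining $v\in R$ to $Z$. The loop keeps the name and weight of that edge. Let $P'(R,Z)$ be the polytope $P$ of this graph for the parameters $(k,\ell-k)$. An *auxiliary problem* asks for a solution in such a graph with these parameters. Note that $1\le\ell-k<k$.

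**Lemma 2.4 (Insertion).** *Let $S$ be sparse for $y$, and let $a\notin S$. One trim makes $S+a$ sparse. It is found by one use of Lemma 2.3 if $\ell\le k$, and by the auxiliary problem on $G(S,a)$ if $\ell>k$.*

*Proof.* Let $\ell\le k$. Apply Lemma 2.3 to $S+a$, with $\kappa(a)=k-\ell$ and $\kappa=k$ elsewhere. Sets containing $a$ satisfy $h_{y'}\ge\ell$ because $y'$ fits $\kappa$. Hence $S+a$ is sparse for $y'$. If $X=\emptyset$, nothing changes. Otherwise $a\in X$, since a nonempty subset of $S$ cannot have $h_{y'}=0$. Then $y'(E(X))=k|X|-\ell\ge f(E(X))$, and we have a trim on $E(X)$.

Let $\ell>k$. The constraints of $P'(S,a)$ say that $h(U+a)\ge\ell$ for all nonempty $U\subseteq S$. So a solution $(y',D)$ of the auxiliary problem for $y$ makes $S+a$ sparse. Every vector of $P$ satisfies these constraints, so $y'(D)\ge f(D)$. This is a trim on $D$. □

For disjoint $W$ and $S$, call $W$ *closed towards $S$* if
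$$y(W,U)\le h_y(U)\qquad\text{for all }U\subseteq S.\tag{CLOSED}$$
Equivalently, $h_y(W\cup U)\ge h_y(W)$ for all $U\subseteq S$. The form (CLOSED) shows that the property survives when $y$ decreases, and when $W$ and $S$ are replaced by subsets.

**Theorem 2.5 (Gluing).** *Let $W$ and $S$ be sparse for $y$, with $W$ closed towards $S$. If $\ell\le k$, then $W\cup S$ is sparse. If $\ell>k$, it can be made sparse by trims, using auxiliary problems whose total size is $O(L)$ times the size of $G[W\cup S]$.*

*Proof.* By (CLOSED), every $U\subseteq W\cup S$ satisfies $h_y(U)\ge h_y(U\cap W)$. This settles the case $\ell\le k$. For $\ell>k$ it leaves only the sets with exactly one vertex in $W$. We must therefore make $S+a$ sparse for every $a\in W$.

Say that $R\subseteq S$ *suffices* for $Z\subseteq W$ if, for all $0\le y'\le y$, the constraints of $P'(R,Z)$ imply those of $P'(S,Z)$. Then $R$ also suffices for every subset of $Z$, as one sees by setting the other loops to zero.

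Halve $W$ repeatedly to obtain a binary tree of subsets, of depth at most $L$, with singleton leaves. The root receives the set $S$. A node $Z$ that receives $R$ solves the auxiliary problem on $G(R,Z)$ with weights $y$, without changing $y$. If $(x,F)$ is the solution, let $R_Z\subseteq R$ be the set of ends of the edges of $F$. The node passes $R_Z$ to its children. By induction and Lemma 2.1(c), $R_Z$ suffices for $Z$.

Finally, insert each $a\in W$ into $R_{\{a\}}$ by Lemma 2.4, one after another. Since $y$ only decreases, all the sets $S+a$ end up sparse.

It remains to bound the sizes. We claim that a vertex $u\in S$ belongs to at most $k$ sets $R_Z$ at any one depth. In proving this we use the vector $y$ before the insertions.

By (CLOSED), $y|_{E(S)}$ fits the nonnegative function $\kappa(v)=k-y(W,v)$. Divide its weights as in Lemma 2.3. Represent the share of $v$ in an edge $v'v$ by an arc $(v',v)$ of that capacity. Direct the edges between $W$ and $S$ towards $S$, with their weights as capacities. Add arcs from a new vertex $o$ so that every vertex of $S$ has entering capacity exactly $k$.

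A nonempty $U\subseteq S$ now has entering capacity $h_y(U)$, which is at least $k$ because $S$ is sparse. Hence there is a flow of value $k$ from $W+o$ to $u$. Fix a decomposition of it into paths.

If $u\in R_Z$, Lemma 2.1(b) gives $X\subseteq S$ with $u\in X$ and $h_y(X)-y(Z,X)\le\ell-k$. No arc enters $W$. So the paths not starting in $Z$ enter $X$ on arcs with tails outside $Z$, and they carry at most $\ell-k$ units. At least $2k-\ell\ge1$ units therefore start in $Z$. The sets $Z$ at one depth are disjoint, and the claim follows.

Consequently, at each depth a vertex or edge of $G[S]$ occurs in at most $2k$ auxiliary problems, and an edge between $W$ and $S$ in at most one. The final insertions obey the same bound. Each of these graphs is extracted from the preceding one in linear time. □

### 2.2 Computing the Vertices to Set Aside

A minimum cut gives a closed set containing prescribed vertices, but that set may be almost the whole graph. We prevent this by setting a few vertices aside. In this subsection we assume
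$$h_y(U)\ge\tfrac12\qquad\text{for all nonempty }U\subseteq S.\tag{HALF}$$

Let $o$ be a new vertex. An *arborescence* is a spanning tree on $S+o$ directed away from $o$. Its arcs need not correspond to edges of $G$. The number of arcs of a digraph $H$ entering $U$ is denoted by $d_H(U)$.

**Lemma 2.6.** *Under (HALF), $O(L)$ maximum flows in networks drawn on $G[S]$ produce a random arborescence $B$ such that*
$$\mathbb E\,2^{d_B(U)}\le e^{2Lh_y(U)}\qquad\text{for every }U\subseteq S.$$

*Proof.* Apply Lemma 2.3 with $\kappa\equiv k$. Represent the share of $v$ in a non-loop edge $uv$ by an arc $(u,v)$ of that capacity. Give the unused part of $\kappa(v)$ to an arc $(o,v)$. In the resulting digraph $\vec G$, the capacity entering $U\subseteq S$ is $h_y(U)$.

We grow a branching on $S+o$ in rounds, starting with no arcs. Consider a component $C$ not containing $o$, with root $t$. By (HALF), $\vec G$ has a flow of value $1/2$ from outside $C$ to $t$ that uses only arcs with heads in $C$. One maximum flow finds these flows for all components: move the tails of the arcs entering these components to the source, and join each root $t$ to the sink with capacity $1/2$.

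Independently for each $C$, choose an arc $(u,v)$ of $\vec G$ entering $C$, with probability twice its flow. Add the arc $(u,t)$ to the branching. Every vertex of $S$ now has one entering arc. The directed cycles are disjoint, and each contains at least two new arcs. Delete one new arc from each cycle. The result is a branching with at most half as many components not containing $o$. After at most $L$ rounds it is an arborescence.

Fix $U$ and condition on the earlier rounds. Let $p_C$ be the probability that the new arc of $C$ enters $U$. If $t\notin U$, then $p_C=0$. If $t\in U$, each flow path starting outside $U$ enters $U$ on an arc with head in $C$. Hence $p_C$ is at most twice the capacity of such arcs, and $\sum_Cp_C\le2h_y(U)$.

A round thus multiplies the expectation of $2^{d_B(U)}$ by at most $\prod_C(1+p_C)\le e^{2h_y(U)}$. □

**Lemma 2.7.** *Let $H$ be the union, with multiplicities, of $N$ given arborescences. Let $T\subseteq S$ and $\tau=|T|$. In time $O(|S|NL)$ one can find $A\subseteq S$ with $|A|\le10L\tau/N$ and*
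$$2d_H(U)\ge|U\cap T|\qquad\text{for all }U\subseteq S\setminus A.$$

*Proof.* Start with $A=S$ and one token on each vertex of $T$. We eliminate vertices from $A$ while maintaining $N$ arborescences on $A+o$.

Each current arc represents a walk of $H$ with the same ends. Each token represents a walk of $H$ from its current position to its initial position. Arcs are *clean* or *dirty*, and initially all are clean. The invariant is that each arc of $H$ occurs at most twice in all these walks together, and only once if it occurs in the walk of a clean arc.

For $z\in A$, let $\varepsilon(z)$ be the number of arcs leaving $z$, plus the number of tokens on $z$, minus $N$. There are $N|A|$ arcs, so
$$\sum_{z\in A}\varepsilon(z)\le\tau.\tag{1}$$
Call $z$ *eligible* if $\varepsilon(z)\le2\tau/|A|$ and at least $\varepsilon(z)$ clean arcs enter $z$. While there is an eligible vertex $z$, eliminate it as follows.

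If $\varepsilon(z)>0$, duplicate $\varepsilon(z)$ distinct clean arcs entering $z$, and declare both copies of each dirty. The arcs entering $z$ are now at least as numerous as its leaving arcs and tokens together. We can therefore allot distinct entering arcs in this way:

- an arborescence in which $z$ has $d\ge1$ children receives its own arc entering $z$ and $d-1$ others;
- each token on $z$ receives one arc.

Move each token to the tail of its arc, and discard the arcs that were not allotted.

Delete $z$ from the arborescences. One in which $z$ had $d\ge1$ children falls into a part containing $o$ and $d$ subtrees. The tails of its $d$ allotted arcs, counted with multiplicity, lie in these parts. At least one lies in the part containing $o$. Order the subtrees so that those containing a tail come first. Attach their roots in this order, each to an unused tail that is already connected to $o$.

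This is always possible. Before the $j$-th attachment, either each earlier subtree contained a tail, or all $d$ tails are already connected to $o$. In both cases at least $j$ tails are connected, and only $j-1$ have been used.

A new arc $(u,v)$ represents the concatenation of the walks of $(u,z)$ and $(z,v)$. It is dirty if either of them was. The walks of moved tokens are extended in the same way. The invariant is preserved.

Only duplication increases the number of dirty arcs, and it does so by at most $4\tau/|A|$ per elimination. Their number therefore never exceeds $4\tau\sum_{j\le n}1/j\le4\tau L$.

Suppose the process stops with $A\ne\emptyset$. Then every $\varepsilon(z)$ is positive. By (1), at least $|A|/2$ vertices have $\varepsilon(z)\le2\tau/|A|$. None of them is eligible, so each is entered by more than $N-2\tau/|A|$ dirty arcs. Hence $N|A|/2-\tau\le4\tau L$, which gives the bound on $|A|$.

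All tokens finish in $A+o$. If $U\subseteq S\setminus A$, the walk of every token that started in $U$ must enter $U$. The invariant gives $2d_H(U)\ge|U\cap T|$.

An elimination handles $O(N)$ arcs and tokens. The parts containing the tails are found with the dynamic trees of Sleator and Tarjan (1983), which support linking, cutting and finding a root in amortized time $O(L)$. To find eligible vertices, keep those with at least $\varepsilon(z)$ clean entering arcs in a heap ordered by $\varepsilon$. □

Set
$$N:=160L^2,\qquad\gamma:=\frac1{64NL}.$$

**Theorem 2.8.** *Assume (HALF), and let $T\subseteq S$ with $\tau=|T|\ge8$. Using $O(L^3)$ maximum flows in networks drawn on $G[S]$, one can find $A\subseteq S$ with $|A|\le\tau/(16L)$ that has the following property with probability at least $1/2$:*
$$U\subseteq S\setminus A\ \text{ and }\ h_y(U)\le\gamma\tau\quad\Longrightarrow\quad|U\cap T|\le\tau/2.$$

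*Proof.* Apply Lemma 2.7 to the union $H$ of $N$ independent arborescences from Lemma 2.6. The bound on $|A|$ follows.

Call a set $A$ with at most $\tau/(16L)$ elements *bad* if it lacks the property. There are at most $(n+1)^{\tau/(16L)}\le2^{\tau/16}$ bad sets. For each of them fix, before the sampling, one set $U_A$ that violates the implication. Then
$$\mathbb E\,2^{d_H(U_A)}\le e^{2NL\gamma\tau}=e^{\tau/32}\le2^{\tau/16}.$$
If Lemma 2.7 returns $A$, then $d_H(U_A)\ge\tau/4$. By Markov's inequality this has probability at most $2^{\tau/16-\tau/4}$. So a bad set is returned with probability at most $2^{-\tau/8}\le1/2$. □

### 2.3 The Algorithm

We first treat a vector $y$ that satisfies (HALF) on the whole graph. Trims preserve this condition. The following procedure replaces a set $T$, whose deletion leaves a sparse set, by a smaller set with the same property.

**REDUCE$(S,T)$**

INPUT: Sets $T\subseteq S$ such that $S\setminus T$ is sparse for $y$.

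OUTPUT: A set $A\subseteq S$. The vector $y$ is trimmed so that $S\setminus A$ is sparse.

1. Put $b:=\lfloor\gamma|T|/k\rfloor$. If $b=0$, insert the vertices of $T$ into $S\setminus T$ one at a time (Lemma 2.4), and return $\emptyset$.
2. Compute a set $A_0$ by Theorem 2.8, and put $S':=S\setminus A_0$.
3. While $S'$ meets $T$, choose a set $T'$ of $\min(b,|S'\cap T|)$ vertices of $S'\cap T$, find $W$ minimizing $h_y(W)$ subject to $T'\subseteq W\subseteq S'$, and remove $W$ from $S'$. Call the removed sets $W_1,\dots,W_p$, in this order.
4. If $|W_i\cap T|>|T|/2$ for some $i$, go back to Step 2.
5. Put $A_i:=\text{REDUCE}(W_i,T\cap W_i)$ for $i=1,\dots,p$.
6. For $i=p,\dots,1$, glue $W_i\setminus A_i$ to $S'$ (Theorem 2.5) and add it to $S'$. Return $A_0\cup A_1\cup\dots\cup A_p$.

END.

The *cost* of a computation will mean the expected total size of its networks, divided by the size of the graph it works on.

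**Lemma 2.9.** *Suppose $y$ satisfies (HALF) on $V$. If $\ell\le k$, a solution for $y$ can be found at cost $O(L^5)$. If $\ell>k$ and auxiliary problems have cost at most $c\ge1$, it can be found at cost $O(cL^6)$.*

*Proof.* We first check REDUCE. If $b\ge1$, then $|T|\ge8$, so Theorem 2.8 applies. For Step 3, use Lemma 2.3 with $\kappa=0$ on $T'$ and $\kappa=k$ elsewhere, and take $W=X\cup T'$. By its choice, $W$ is closed towards the rest of $S'$. The set $S'$ left after Step 3 avoids $T$ and is therefore sparse. Closedness survives trims and passage to subsets. Hence, by induction, every gluing in Step 6 is legitimate and the output is correct.

In Step 3 we have $h_y(W)\le h_y(T')\le kb\le\gamma|T|$. By Theorem 2.8, each attempt passes Step 4 with probability at least $1/2$. Also $b\ge\gamma|T|/(2k)$, so $p=O(L^3)$.

The recursion has at most $L$ levels that reach Step 2, and calls at the same level work on disjoint vertex sets. Each such level contributes at most $|T|/(16L)$ vertices to the output. Thus $|A|\le|T|/16$.

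Start with $T:=V$ and repeat $T:=\text{REDUCE}(V,T)$. After at most $L$ repetitions $T$ is empty, so $V$ is sparse. Lemma 2.2 then gives a solution.

Apart from its recursive calls, a call performs either $O(L^3)$ insertions, or $O(L^3)$ gluings and an expected number $O(L^3)$ of flows. This costs $O(L^3)$ if $\ell\le k$, and $O(cL^4)$ otherwise. The levels and the repetitions add a factor $O(L^2)$. □

To remove assumption (HALF), we maintain a vector $x\in P$ with $x\le w$. We extend it by a flow, move half of the way towards the extension, and apply Lemma 2.9. An edge is *active* if $x_e<w_e$. Put
$$\eta:=\frac1{8m},\qquad R_i:=kn\,(3/4)^i,$$
and let $J=O(L)$ be the least integer with $R_J<1$.

**CSM algorithm**

INPUT: A graph and a vector $w\ge0$.

OUTPUT: A solution for $w$.

0. Put $x:=0$. While there is an active edge, perform a *phase*: let $I$ be the set of active edges, put $M:=|I|$, and execute Steps 1 to 5 for $i=0,\dots,J-1$.
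1. Let $\theta$ be the least multiple of $\eta$ with $\theta\ge2JR_i/M$. Put $u_e:=\min\{\theta,2(w_e-x_e)\}$ for $e\in I$, and $u_e:=0$ otherwise.
2. Apply Lemma 2.3 with $\kappa\equiv k$, lower vector $x$ and upper vector $x+u$. Denote the results by $x+z$ and $X$.
3. Put $y_e:=w_e$ if $z_e=2(w_e-x_e)$, and $y_e:=x_e+\eta\lfloor z_e/(2\eta)\rfloor$ otherwise.
4. Find a solution $(x',D)$ for $y$ by Lemma 2.9. Put $x:=x'$, and replace $w$ by $x'$ on $D$.
5. If $|D\cap I|>M/(16J)$, end the phase. Otherwise remove from $I$ the edges that are no longer active and those with $z_e=\theta$.

When no edge is active, return $x$ and the union of all the sets $D$.

END.

**Theorem 2.10.** *The CSM algorithm returns a solution for its input after $O(L^3)$ executions of Steps 1 to 5.*

*Proof.* In Step 3 we have
$$x\le y\le w\qquad\text{and}\qquad x_e+z_e/2-\eta\le y_e\le x_e+z_e/2 .$$
On nonempty sets, $h_x\ge1$ and $h_{x+z}\ge0$. Thus $y$ satisfies (HALF).

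Step 4 is a trim of $w$ on $D$, and it preserves $x\in P$ and $x\le w$. Inactive edges stay inactive. After this step the edges of $D$ are inactive, and so are those that had $y_e=w_e$. When no edge is active, $w=x\in P$, and Lemma 2.2 shows that the output is a solution.

To count the steps, we prove the following invariant of a phase:
$$\text{after } i\text{ complete iterations, some } U\subseteq V \text{ has } I\subseteq E(U)\text{ and } h_x(U)\le R_i.\tag{2}$$
For $i=0$ take $U=V$. Suppose (2) holds for some $i<J$. Since $z$ vanishes outside $I$ and $h_{x+z}(U)\ge0$, we have $z(E)\le R_i$. Also $R_i\ge1$, which gives $\theta\le4JR_i/M$.

If Step 5 does not end the phase, then, with $x$ denoting the vector before Step 4,
$$(y-x')(E)=y(D)-f(D)\le(y-x)(D)\le\tfrac12\theta\,|D\cap I|\le R_i/8 .$$
As $h_{x+z}(X)=0$ and $x'\le x+z$, it follows that
$$h_{x'}(X)\le(x+z-y)(E)+(y-x')(E)\le R_i/2+m\eta+R_i/8\le R_{i+1}.$$
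An edge that stays in $I$ has $z_e<u_e$, and hence belongs to $E(X)$. This proves (2) for $i+1$.

If a phase is ended by Step 5, more than $M/(16J)$ edges have become inactive. Otherwise (2) holds with $R_J<1\le\ell$. Since $x\in P$, this forces $I=\emptyset$. In each iteration at most $R_i/\theta\le M/(2J)$ edges have $z_e=\theta$. Therefore at least $M/2$ edges left $I$ by becoming inactive.

In both cases the number of active edges is multiplied by at most $1-1/(16J)$. There are thus $O(L^2)$ phases, each with $O(L)$ iterations. □

*Proof of Theorem 1.1.* By Theorem 2.10 and Lemma 2.1(a), the returned edge set is optimal. The random choices affect the running time but not this conclusion.

For $\ell\le k$ the cost is $O(L^8)$. This covers the auxiliary problems, so for $\ell>k$ the cost is $O(L^{17})$. All networks are drawn on $G$. In particular, the node of a loop in an auxiliary problem is the subdivision vertex of the edge it came from.

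The remaining work consists of forming subgraphs, sampling, the eliminations of Lemma 2.7, and rounding. The integers sought in rounding are polynomially bounded and can be found by binary search. In expectation all this takes $\tilde O(m)$ operations. □

*Proof of Corollary 1.2.* Consider a network of size $s$.

(a) After scaling by $8mQ$, we may take every flow integral. All weights and finite capacities then remain polynomially bounded integers. The deterministic algorithm of van den Brand et al. (2023) finds an integral maximum flow in time $s^{1+o(1)}\log C$ for integer capacities bounded by $C$.

(b) Subdividing the arcs with both ends in $V\cup\{\text{source},\text{sink}\}$ makes the network bipartite, with at most $n+2$ nodes on one side. Ahuja et al. (1994) solve such a problem with $O(ns\log n)$ operations.

(c) Replace each source arc and each sink arc by an arc to its own pendant source or sink. The network becomes planar. Borradaile et al. (2017) compute a maximum flow with many sources and sinks in a planar digraph with $O(s\log^3s)$ operations.

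Summing over the networks proves the three bounds. □

### 2.4 Further Explanations

(i) Lemma 2.4 for $k=\ell=1$ is a primal form of the vertex step of Preissmann and Sebő (2009). The use of rooted connectivity for count conditions with $\ell>k$ also appears in Deák and Madarasi (2026). Theorem 2.5 allows all the vertices of a closed set to be treated within a near-linear total size.

(ii) Averaging a feasible vector with a vector obtained from a flow relaxation is an idea of Fleischmann et al. (2026a), also used by Chandrasekaran and Sagar (2026). They use it to improve a random tree, whereas here it secures (HALF). The alternative in Theorem 2.10, that either many edges finish or the slack falls, resembles Radzik's (1992) analysis of Newton's method.

(iii) Repeatedly reducing a set of terminals is the strategy of Li and Panigrahi (2020). Quanrud (2026) handles batches of terminals with one directed flow.

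(iv) Lemma 2.6 merges components in the manner of Borůvka's algorithm, as Gabow (1995) does for rooted connectivity. Arborescences of small congestion were studied by Jiang et al. (2026). The elimination in Lemma 2.7 is directed splitting off (Mader 1982; Bang-Jensen et al. 1995), for which Bhalgat et al. (2008) gave fast algorithms based on trees.

(v) The set $A$ in Theorem 2.8 cannot always be chosen inside $T$. If $k=\ell=1$ and $T$ consists of the leaves of a large star with unit weights, then $A$ must contain the centre.

## 3 Applications

### 3.1 Potts' Model

Consider the ferromagnetic $q$-state Potts model on $G$, with couplings $K_e$ given by $e^{K_e}-1=q^{\alpha_e}$. Its partition function is
$$Z=\sum_{F\subseteq E}q^{\,c(F)+\alpha(F)},$$
where $c(F)$ is the number of components of $(V,F)$ (see Juhász et al. 2001). For fixed $\alpha$, the limit of $\log_qZ$ as $q\to\infty$ is the largest exponent in this sum.

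For $k=\ell=1$ we have $c(F)=n-r(F)$. Corollary 1.2(c) therefore finds this exponent, and a set of bonds attaining it, with an expected number $\tilde O(n)$ of operations on every simple planar graph. This includes two-dimensional lattices with open boundary. The $\alpha_e$ may be arbitrary real numbers.

### 3.2 Rank, Rigidity and Membership

With $w\equiv1$, the set $E$ minimizes $r-w$. Lemma 2.1(a) then gives $x(E)=r(E)$.

By Laman's theorem (1970), the $(2,3)$-count matroid is the rigidity matroid of generic bar-and-joint frameworks in the plane. Such a framework has $2n-3-r(E)$ internal degrees of freedom, and it is rigid exactly when this number is zero.

**Corollary 3.1.** *The number of internal degrees of freedom of a generic framework in the plane can be computed in expected time $m^{1+o(1)}$, and in expected time $\tilde O(m)$ if its graph is planar.*

A vector $w\ge0$ belongs to the independent set polytope of a count matroid exactly when the minimum of $r-w$ is zero. Otherwise a minimizer gives a most violated rank inequality. So the separation problem for these polytopes also has the bounds of Corollary 1.2, under the same assumptions.

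## 4 Conclusion

For fixed $k$ and $\ell$, minimizing the rank of a count matroid plus a linear function reduces to flows of near-linear expected total size, drawn on the input graph. This gives almost-linear expected time for weights with a small common denominator, including for the rigidity matroid. It also gives a near-linear expected number of operations for real weights on planar graphs.

The powers of the logarithm are large, and we make no claim of practical speed. The vector $x$ may be fractional, so the method yields the rank of a count matroid but not an integral basis. Randomness enters only through Theorem 2.8, and a deterministic version of that theorem would make the whole algorithm deterministic.
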